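# Bi-Lipschitz transfer and uniform rectifiability of data spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data space is a metric measure space with an orthonormal system whose heat kernel has a Gaussian upper bound. It replaces the manifold in the theory of function approximation and transfer learning. Its definition assumes no charts, no positivity of the heat kernel, and no Poincaré inequality. We prove that Jones' decomposition theorem for Lipschitz maps nevertheless holds on data spaces. Outside a set with small image, a Lipschitz map into a Hilbert space is bi-Lipschitz on each of boundedly many pieces, and a single bi-Lipschitz Euclidean chart covers these pieces. The bounds depend neither on the map nor on the ambient dimension. Consequently, an Ahlfors regular set lies in a Euclidean data space with the same exponent and with a constant eigenfunction if and only if it is uniformly rectifiable. For exponent $q$, the Gaussian bound can be weakened to polynomial decay of any order greater than $q+2$, and the results fail at order $q+2$.

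## 1 Introduction

Many methods of machine learning assume that the data lies on a low dimensional manifold in a high dimensional space. In diffusion geometry [9], this manifold is accessible through its heat kernel and eigenfunctions. Mhaskar [22] isolated the properties of these objects that are needed for function approximation, and called a space having them a *data space*. Mhaskar and O'Dowd [23] interpreted transfer learning as the lifting of functions from one data space to another. They studied where a lifting is defined and how it affects smoothness. They also asked whether graphs can be made into data spaces.

Two geometric questions underlie this program. First, which sets are data spaces, and how far beyond manifolds does the theory reach? Second, suppose that a data space is related to another space by a Lipschitz map, such as a feature map or a registration. On which subsets can the map be inverted stably, so that information passes in both directions? For learning, the answers should come with bounds that do not involve the ambient dimension.

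Our main result, Theorem 1, answers the second question. Let $q$ be the exponent of the data space, and consider a Lipschitz map into a Hilbert space. After removing a set whose image has small $q$-dimensional content, the map is bi-Lipschitz on each of boundedly many pieces, and the union of the pieces is bi-Lipschitz equivalent to a subset of $\mathbb R^q$. Applying this to an inclusion leads to Theorem 2, which answers the first question up to containment: the regular subsets of Euclidean data spaces are exactly the uniformly rectifiable sets of David and Semmes [12].

For maps on a Euclidean cube, the decomposition is a theorem of Jones [20], following work of David [11]. It was extended to uniformly rectifiable domains in [13], to metric targets in [25], and to certain topological manifolds in [15]. In each case the domain is already known to resemble $\mathbb R^q$.

Without that knowledge, the usual hypothesis is a Poincaré inequality, which provides Cheeger's differentiable structure [7]. Rectifiability results based on this structure are given in [3, 14]. David and Kinneberg [16] decomposed Lipschitz maps from Ahlfors regular spaces with a Poincaré inequality to Euclidean spaces into *countably many* bi-Lipschitz pieces. Azzam [2] proved that a $q$-regular subset of $\mathbb R^D$, with $q\ge2$ an integer, is uniformly rectifiable if it supports a $(1,q)$-Poincaré inequality. His constants depend on $D$. Conversely, Hyde, Villa and Violo [18] recently showed that every uniformly rectifiable set lies in a regular set with a $(1,1)$-Poincaré inequality. Their theorem supplies one direction of Theorem 2.

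Theorem 1 bounds the number of pieces and their distortion. To our knowledge, this is new even under a Poincaré inequality. We need only a Sobolev inequality, with any finite exponent, so the space need not be quasiconvex or connected.

The proof attaches to each dyadic cube a seminorm that records the least energy compatible with the boundary values of the map. Such subadditive energies come from homogenization [10, 1]. Their use here is related to Cheeger's generalized linear functions [7] and to quantitative differentiation [8]. Testing the seminorms on a Gaussian vector shows that they rarely change from one scale to the next, whatever the dimension of the target. Where they do not change, either the Sobolev inequality makes the image thin, or a projection of the map is quantitatively open. In the second case, counting fibers shows that the map rarely folds. The last step adapts the gluing construction of [12] and the coding argument of [20].

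Section 2 reviews data spaces and states the Sobolev inequality that they satisfy. Section 3 contains the main results and an example showing that they are sharp. Section 4 contains the proofs. The Appendix collects known facts about dyadic cubes and heat kernels.

## 2 Data spaces

Let $(\mathbb X,d)$ be a compact metric space with a finite Borel measure $\mu$. Closed balls are denoted by $\mathbb B(x,r)$. For a Lipschitz function $f$, put
$$\operatorname{Lip}f(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)},$$
with value $0$ at isolated points. We write $\mathcal H^q$ for Hausdorff measure. The Hausdorff content $\mathcal H^q_\infty(Y)$ is the infimum of $\sum_i(\operatorname{diam}Y_i)^q$ over countable covers of $Y$.

Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to infinity, and let $\{\phi_k\}$ be an orthonormal system of continuous real functions in $L^2(\mu)$. The system need not be complete. Its heat kernel is
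$$K_t(x,y)=\sum_k e^{-\lambda_k^2t}\phi_k(x)\phi_k(y).$$

**Definition 1.** Suppose that $\mu$ is a probability measure and that
$$\mu(\mathbb B(x,r))\le\kappa r^q,\qquad x\in\mathbb X,\ r>0.\tag{1}$$

(a) Following [22, 23], we call $(\mathbb X,d,\mu,\{\lambda_k\},\{\phi_k\})$ a **data space** with exponent $q$ if metric spheres have measure zero and
$$|K_t(x,y)|\le\kappa_1t^{-q/2}\exp\left(-\kappa_2d(x,y)^2/t\right),\qquad 0<t\le1.$$

(b) We call it a **data space of order $S$** with exponent $q$ if
$$|K_t(x,y)|\le\kappa_1t^{-q/2}\left(1+d(x,y)/\sqrt t\right)^{-S},\qquad 0<t\le1.\tag{2}$$

A data space is a data space of every order. Our arguments use only the following local consequence of these conditions.

**Definition 2.** Let $q>0$, $1\le p<\infty$ and $A\ge1$. A ball $\mathbb B(x_0,r_0)$ is **admissible** with parameters $(q,p,A)$ if the following hold.

1. $\mu(\mathbb B(x,r))\le Ar^q$ for all $x\in\mathbb X$ and $r>0$.
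2. $\mu(\mathbb B(x,r))\ge r^q/A$ for $x\in\mathbb B(x_0,2r_0)$ and $0<r\le r_0$.
3. (**Sobolev inequality**, in Faber–Krahn form.) If $f$ is Lipschitz and supported in $\mathbb B(x,r_0/A)$ for some $x\in\mathbb B(x_0,2r_0)$, then
$$\|f\|_p\le A\,\mu(\operatorname{supp}f)^{1/q}\,\|\operatorname{Lip}f\|_p.\tag{3}$$

**Proposition 1.** *Consider a data space of order $S>q+2$.*

*(a) If $|\phi_k|\ge b\|\phi_k\|_\infty$ on $\mathbb B(x_0,3r_0)$ for some $k$ and $b>0$, then $\mathbb B(x_0,r_0)$ is admissible with $p=2$. The constant $A$ depends only on $q,S,\kappa,\kappa_1,b$ and an upper bound for $(1+\lambda_k)r_0$.*

*(b) If $\phi_0\equiv1$, all balls of radius at most $1$ are admissible, with $A=A(q,S,\kappa,\kappa_1)$. If the $\phi_k$ have no common zero, all balls of radius at most $\operatorname{diam}\mathbb X$ are admissible with a common constant $A$.*

Thus every point outside the common zero set of the $\phi_k$ is the center of an admissible ball. That set must be excluded, since the heat kernel vanishes there and carries no information about it.

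**Example 1.** A space is *$q$-regular* if $\mu(\mathbb B(x,r))$ is comparable to $r^q$ for $0<r\le\operatorname{diam}\mathbb X$. If such a space supports a $(1,p)$-Poincaré inequality, these balls are all admissible. Indeed, the $(p,p)$-Poincaré inequality holds [17]. A function whose support has small measure $m$ vanishes on half of each ball of radius $Cm^{1/q}$. Summing that inequality over a boundedly overlapping cover by such balls gives (3). This includes compact Riemannian manifolds and Laakso spaces [21].

**Example 2.** Let $\mathbb X$ be the union of two externally tangent circles in the plane, with normalized arc length and the Kirchhoff Laplacian. The Gaussian bound holds for the length metric (Appendix B), and hence for the smaller Euclidean metric. With the Euclidean metric, $\mathbb X$ is a data space that is not quasiconvex. It therefore supports no Poincaré inequality.

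**Convention on constants.** The symbols $c,C$ and the relations $\lesssim,\gtrsim,\sim$ involve positive constants depending only on $q,p,A$. In Section 4.1 they depend instead on the quantities listed in Proposition 1(a). A subscript indicates further dependence.

## 3 Lipschitz maps on data spaces

Throughout, $\mathbb H$ is a real Hilbert space of finite or infinite dimension.

**Theorem 1.** *Let $\mathbb B=\mathbb B(x_0,r_0)$ be admissible with parameters $(q,p,A)$, and let $F:\mathbb X\to\mathbb H$ be $1$-Lipschitz.*

*(a) If $q$ is not an integer, then $\mathcal H^q(F(\mathbb B))=0$.*

*(b) Let $q$ be an integer and $\varepsilon>0$. There are an integer $M=M(\varepsilon,q,p,A)$, a Borel set $E=E_1\cup\dots\cup E_M\subseteq\mathbb B$, and a map $\Phi:E\to\mathbb R^q$ such that*
$$\mathcal H^q_\infty\big(F(\mathbb B\setminus E)\big)\le\varepsilon r_0^q,\tag{4}$$
$$|F(x)-F(y)|\ge d(x,y)/M,\qquad x,y\in E_i,\quad 1\le i\le M,\tag{5}$$
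$$d(x,y)/M\le|\Phi(x)-\Phi(y)|\le M\,d(x,y),\qquad x,y\in E.\tag{6}$$

The first consequence is a quantitative form of the manifold hypothesis.

**Corollary 1.** *Let $\mathbb B$ and $F$ be as in Theorem 1.*

*(a) If $\mathcal H^q_\infty(F(\mathbb B))\ge br_0^q$ with $b>0$, then $q$ is an integer. Moreover, a subset of $\mathbb B$ of measure $\gtrsim br_0^q$ embeds in $\mathbb R^q$, with a bi-Lipschitz constant depending only on $b,q,p,A$.*

*(b) If $F$ is $L$-bi-Lipschitz, then $q$ is an integer. For each $\varepsilon>0$, a subset of $\mathbb B$ of measure at least $(1-\varepsilon)\mu(\mathbb B)$ embeds in $\mathbb R^q$, with a bi-Lipschitz constant depending only on $\varepsilon,L,q,p,A$.*

The second consequence concerns transfer. A $1$-Lipschitz map $F:\mathbb X_1\to\mathbb X_2$ defines a joint distance $d_2(F(x_1),x_2)$ in the sense of [23]. We describe the pairs of points that this distance identifies.

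**Corollary 2.** *Let $\mathbb X_1,\mathbb X_2$ be data spaces with exponent $q$ and measures $\mu_1,\mu_2$. Assume that $\mathbb X_1$ has diameter at most $1$ and $\phi_0\equiv1$, and that $\mathbb X_2$ has an $L$-bi-Lipschitz embedding in $\mathbb H$. Let $F:\mathbb X_1\to\mathbb X_2$ be $1$-Lipschitz and $\varepsilon>0$. Then there are a set $Y$ with $\mu_2(Y)\le\varepsilon$, subsets $Y_1,\dots,Y_M$ of $\mathbb X_2$, and $M$-bi-Lipschitz maps $G_i:Y_i\to\mathbb X_1$ such that*
$$F^{-1}(y)=\{G_i(y):y\in Y_i\},\qquad y\in\mathbb X_2\setminus Y.$$
*The integer $M$ depends only on $\varepsilon$, $L$ and the constants in Definition 1.*

In particular, along each branch $G_i$, a function with modulus of continuity $\omega(r)$ lifts in either direction to one with modulus $\omega(Mr)$.

A $q$-regular set $\Gamma\subset\mathbb R^D$, with $q$ an integer, is **uniformly rectifiable** if there are $b,L>0$ with the following property. For $x\in\Gamma$ and $0<r\le\operatorname{diam}\Gamma$, the set $\Gamma\cap\mathbb B(x,r)$ has a subset of $\mathcal H^q$-measure at least $br^q$ that is $L$-bi-Lipschitz equivalent to a subset of $\mathbb R^q$.

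**Theorem 2.** *For a compact $q$-regular set $\Gamma\subset\mathbb R^D$ of positive diameter, the following are equivalent. In (b)–(d), the metric of $\mathbb X$ is required to be comparable to the ambient distance.*

*(a) The number $q$ is an integer and $\Gamma$ is uniformly rectifiable.*

*(b) $\Gamma$ lies in a data space $\mathbb X\subset\mathbb R^{D+1}$ with exponent $q$ and $\phi_0\equiv1$.*

*(c) In some Hilbert space containing $\mathbb R^D$, the set $\Gamma$ lies in a data space $\mathbb X$ of order $S>q+2$ and exponent $q$ whose functions $\phi_k$ have no common zero.*

*(d) In some Hilbert space containing $\mathbb R^D$, the set $\Gamma$ lies in a compact metric measure space $\mathbb X$ whose balls of radius at most $\operatorname{diam}\mathbb X$ are admissible with common parameters $(q,p,A)$.*

**Example 3.** The condition $S>q+2$ is sharp for every $q$. Let $\mathbb X$ be a self-similar Cantor set in a Euclidean space, formed from $b$ disjoint copies of itself with ratio $s$, where $bs^q=1$. Give it the natural probability measure.

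Take $\phi_0\equiv1$ and the Haar functions, which are continuous on $\mathbb X$. Assign $\lambda=s^{-j}$ to the Haar functions of level $j\ge1$, and put $\Lambda_0=0$, $\Lambda_j=s^{-2j}$. If $m\le\infty$ is the last level at which $x$ and $y$ lie in one copy, summation by parts gives
$$0\le K_t(x,y)=\sum_{j=0}^m\big(e^{-t\Lambda_j}-e^{-t\Lambda_{j+1}}\big)s^{-qj}\le C_{\mathbb X}\min\big(t^{-q/2},\ t\,d(x,y)^{-q-2}\big),\qquad t\le1.$$
Thus (2) holds with $S=q+2$.

Here $q$ need not be an integer. When it is an integer, no subset of positive measure embeds bi-Lipschitzly in $\mathbb R^q$. Its image would be uniformly disconnected and so could have no Lebesgue density point.

**Remark 1.** The identity map of a Laakso space shows that $\mathbb H$ cannot be replaced by an arbitrary metric space in Theorem 1.

## 4 Proofs

### 4.1 From the heat kernel to the Sobolev inequality

**Proof of Proposition 1.** Write $\phi=\phi_k/\|\phi_k\|_\infty$ and $\lambda=\lambda_k$. Since $K_t(x,x)<\infty$, the series for $K_t(x,\cdot)$ converges in $L^2(\mu)$. The integral operator $H_t$ with kernel $K_t$ therefore multiplies each $\phi_j$ by $e^{-\lambda_j^2t}$ and vanishes on the orthogonal complement of the system. Summing (1) and (2) over dyadic annuli gives
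$$\int_{d(x,y)>r}|K_t(x,y)|\,d(x,y)^i\,d\mu(y)\lesssim t^{i/2}\big(1+r/\sqrt t\big)^{q+i-S},\qquad i=0,2,\quad r\ge0.\tag{7}$$

Let $x\in\mathbb B(x_0,2r_0)$ and $r\le r_0$. Put $t=(\tau r)^2$, with $\tau$ so small that $t\le1$ and $\lambda^2t\le1$. Then
$$b/e\le|H_t\phi(x)|\le\kappa_1(\tau r)^{-q}\mu(\mathbb B(x,r))+C\tau^{S-q}.$$
A sufficiently small fixed $\tau$ gives $\mu(\mathbb B(x,r))\gtrsim r^q$.

For (3), we adapt the usual derivation of a Nash inequality from a heat kernel bound [6]. Let $f$ be Lipschitz and $v=f\phi$. By the symmetry of $K_s$,
$$\langle v-H_sv,v\rangle=(1-e^{-\lambda^2s})\|v\|_2^2+\frac12\iint K_s(x,y)\phi(x)\phi(y)(f(x)-f(y))^2\,d\mu(x)\,d\mu(y).$$
Divide by $s$, split the integral at $d(x,y)=r$, and use (7). Letting $s\to0$ and then $r\to0$ bounds the upper limit by $\lambda^2\|v\|_2^2+C\|\operatorname{Lip}f\|_2^2$. The spectral expansion shows that $s^{-1}\langle v-H_sv,v\rangle$ is non-increasing in $s$. Hence, with $m=\mu(\operatorname{supp}f)$ and $t\le1$,
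$$\|v\|_2^2=\langle H_tv,v\rangle+\langle v-H_tv,v\rangle\le(\kappa_1t^{-q/2}m+t\lambda^2)\|v\|_2^2+Ct\|\operatorname{Lip}f\|_2^2.$$

Suppose that $f$ is supported as in Definition 2. We may assume $m>0$. Take $t=(4\kappa_1m)^{2/q}$. By (1), a large $A$ ensures that $t\le1$ and $t\lambda^2\le1/4$. Since $|v|\ge b|f|$, we obtain (3) with $p=2$. This proves (a).

The first assertion of (b) is a special case. For the second, cover $\mathbb X$ by finitely many balls to which (a) applies, and enlarge $A$. ∎

### 4.2 Effective slopes

Until the end of the proof of Theorem 1, we fix $\mathbb B$ and $F$. After rescaling $d$, $\mu$ and $F$, we may assume $r_0=1$. We use the finitely many dyadic systems of Appendix A, with their properties (D1)–(D4). A cube $Q$ of generation $j\ge1$ has center $z_Q$ and size $\ell(Q)=\ell_j=8\cdot100^{-j}$.

For $e\in\mathbb H$, put $u_e=e\cdot F$. For a cube $Q$, define
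$$N_Q(e)=\inf_w\left(\frac1{\mu(Q)}\int_Q\operatorname{Lip}(u_e+w)^p\,d\mu\right)^{1/p},\tag{8}$$
where $w$ ranges over Lipschitz functions supported in the interior of $Q$. This is a seminorm on $\mathbb H$, and $N_Q(e)\le|e|$. For two seminorms we write $\|N-N'\|=\sup_{|e|=1}|N(e)-N'(e)|$.

**Lemma 1.** *(a) If $|e|=1$, the infimum in (8) may be restricted to $|w|\le\ell(Q)$.*

*(b) If $R_1,\dots,R_m\subseteq Q$ are disjoint cubes from any of the systems, then*
$$\mu(Q)N_Q(e)^p\le\sum_i\mu(R_i)N_{R_i}(e)^p+|e|^p\mu\Big(Q\setminus\bigcup_iR_i\Big).$$

*(c) If $g$ is a standard Gaussian vector in any finite dimensional subspace of $\mathbb H$, then $\mathbb E\,N_Q(g)^{2p}\lesssim1$.*

**Proof.** (a) Let $\chi$ be the nearest point projection of $\mathbb R$ onto $[\inf_Qu_e,\sup_Qu_e]$. Replace $w$ by $\chi(u_e+w)-\chi(u_e)$. This enlarges neither the support nor the integrand.

(b) Add competitors for the cubes $R_i$. Each vanishes near every point outside its own cube.

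(c) For $x\in Q$ and small $r$, put
$$O_r(x)=r^{-1}\sup_{y\in\mathbb B(x,3r)}|u_g(y)-u_g(x)|.$$
The increment $u_g(y)-u_g(y')$ is Gaussian with variance at most $d(y,y')^2$. The ball $\mathbb B(x,3r)$ has a $2^{-j}r$-net of cardinality $\lesssim2^{jq}$. Dudley's chaining argument along these nets gives
$$\big(\mathbb E\,O_r(x)^{2p}\big)^{1/(2p)}\lesssim\sum_{j\ge0}2^{-j}\sqrt{j+1}\lesssim1.$$

Let $\{\psi_i\}$ be a standard partition of unity near $Q$, associated with an $r$-net $\{x_i\}$. Thus $\psi_i$ is $C/r$-Lipschitz and supported in $\mathbb B(x_i,2r)$, and the supports have bounded overlap. On $Q$, the function $\tilde u=\sum_iu_g(x_i)\psi_i$ satisfies $\operatorname{Lip}\tilde u\lesssim O_r$ and $|\tilde u-u_g|\le rO_r$.

Take a Lipschitz function $0\le\zeta\le1$ supported in the interior of $Q$, and put $w=\zeta(\tilde u-u_g)$. Then
$$\operatorname{Lip}(u_g+w)\le CO_r+(1-\zeta)|g|+rO_r\operatorname{Lip}\zeta.$$
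Insert this in (8), use Jensen's inequality, and take expectations. Let $r\to0$, and then let $\zeta$ increase to $1$ almost everywhere on $Q$, which is possible by (D4). The last two terms disappear. ∎

Fix $\eta>0$. In each system, declare the cubes of generation $1$ to be **tops**. Given a top $T$, its maximal descendants $R$ with $\|N_R-N_T\|>\eta$ are also tops. The **tree** of $T$ consists of $T$ and its descendants that are neither these new tops nor their descendants. The trees partition each system. The seminorms of two cubes in one tree differ by at most $2\eta$.

**Lemma 2.** *The sum of $\mu(T)$ over all tops of all systems is $\lesssim_\eta1$.*

**Proof.** Fix a system and a generation $J$. For each top $R$ of generation between $2$ and $J$, with preceding top $T$, choose a unit vector $e$ with $|N_R(e)-N_T(e)|>\eta$. Let $g$ be a standard Gaussian vector in the span of these finitely many vectors.

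For one such pair, write $g=g_1e+g'$ with $g'\perp e$. By Jensen's inequality and Lemma 1(c), $\mathbb E(N_R(g')+N_T(g'))\le C_0$, where $C_0\lesssim1$. The events
$$N_R(g')+N_T(g')\le2C_0,\qquad |g_1|\ge(2C_0+1)/\eta$$
are independent, and the first has probability at least $1/2$. On their intersection, $|N_R(g)-N_T(g)|\ge1$. Therefore
$$\mathbb E\big(N_R(g)^p-N_T(g)^p\big)^2\gtrsim_\eta1.\tag{9}$$

Put $\Psi(Q)=\mathbb E\,N_Q(g)^{2p}$. For any finite partition of $T$ into descendants $R$, expanding the square and applying Lemma 1(b) gives
$$\sum_R\mu(R)\,\mathbb E\big(N_R(g)^p-N_T(g)^p\big)^2\le\sum_R\mu(R)\Psi(R)-\mu(T)\Psi(T).$$
Apply this to each top $T$ of generation at most $J$. Use the partition formed by the next tops of generation at most $J$ and the cubes of generation $J$ in the tree of $T$.

On summing over $T$, the right sides telescope to at most $\sum_{\ell(R)=\ell_J}\mu(R)\Psi(R)\lesssim1$. Now use (9), add the first generation, and let $J\to\infty$. ∎

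### 4.3 Good cubes

Let $k=\lceil q\rceil$. For a small number $\rho\in(0,1)$, to be chosen in terms of $\varepsilon$, put
$$\sigma=\rho^{1+q/p},\qquad\gamma=3^{-k}\sigma/2,\qquad a=\gamma/8.$$
Next choose $0<\theta\le\gamma a/100$. When $q$ is not an integer, Lemma 7 imposes a further smallness condition on $\theta$ in terms of $\gamma$. Finally, choose $\eta\le\theta$ small and an integer $n\ge400$ large, depending on $\theta,q,p,A$ as required below. In particular, we take $100^{-n}\le\min(\theta^2/20,1/A)$.

Let $\mathcal D$ consist of the cubes of the first system whose ancestor of generation $1$ meets $\mathbb B$. Put $B_Q=\mathbb B(z_Q,400\ell(Q))$. A cube $Q\in\mathcal D$ of generation $j$ is **good** if:

- **(G1)** no top of any system with generation in $[j-n,j+n]$ meets $\mathbb B(z_Q,n\ell(Q))$;
- **(G2)** every top of the first system that has generation at most $j$ and meets $B_Q$ contains $B_Q$.

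The other cubes of $\mathcal D$ are **bad**. Tops in $\mathcal D$ are bad, and good cubes have generation greater than $n+1$.

**Lemma 3.** *(a) The sum of $\mu(Q)$ over the bad cubes is $\lesssim_{\eta,n}1$.*

*(b) If $Q$ is good and has generation $j$, then every cube of the first system of generation $j$ or $j+1$ that meets $B_Q$ is in the same tree as $Q$.*

*(c) If $Q$ is good, there is a cube $P\supseteq B_Q$ with $\ell(P)\sim\ell(Q)$ and $\|N_P-N_Q\|\le\theta$. Let $\mathcal R$ be the family of descendants of $P$ of size $\ell'=100^{-n}\ell(Q)$. For every unit vector $e$ there is a Lipschitz function $v$ such that $v-u_e$ is supported in the interior of $P$ and*
$$|v-u_e|\le\ell',\qquad\int_R(\operatorname{Lip}v)^p\,d\mu\le(N_P(e)+3\eta)^p\mu(R),\quad R\in\mathcal R.\tag{10}$$

**Proof.** (a) A top $T$ causes (G1) to fail for cubes of total measure $\lesssim_n\mu(T)$. If $T$ causes (G2) to fail for $Q$, then $B_Q$ meets a descendant of $T$ of size $\ell(Q)$ that lies within $801\ell(Q)$ of $\mathbb X\setminus T$. By (D4), such cubes $Q$ of generation $j$ have total measure $\lesssim(\ell_j/\ell(T))^\beta\mu(T)$. Sum over $j$ and apply Lemma 2.

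(b) Let $Q'$ be such a cube. The tops of the trees of $Q$ and $Q'$ both meet $B_Q$. By (G1) they have generation less than $j-n$, and by (G2) they contain $B_Q$. Each is therefore an ancestor of both $Q$ and $Q'$, so they coincide.

(c) Choose $P$ by (D3). For large $n$, (G1) shows that the descendants of $P$ of size at least $\ell'$ are in the same tree as $P$. The corresponding statement holds for $Q$.

By (D4), the cubes of $\mathcal R$ contained in $Q$ cover all but a fraction $C100^{-n\beta}$ of $Q$. Hence Lemma 1(b) gives
$$N_Q(e)\le N_P(e)+2\eta+C100^{-n\beta/p},\qquad|e|=1.$$
By (D2), some descendant $P'$ of $P$ with $\ell(P')\sim\ell(Q)$ lies in $Q$. Covering $P'$ in the same way by descendants of $Q$ gives
$$N_P(e)\le N_{P'}(e)+2\eta\le N_Q(e)+4\eta+C100^{-n\beta/p}.$$
Thus $\|N_P-N_Q\|\le\theta$ for suitable $\eta$ and $n$.

To obtain $v$, add to $u_e$ a nearly optimal competitor for each $R\in\mathcal R$, chosen as in Lemma 1(a). ∎

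On a good cube, the seminorm gives a lower bound for the rate of ascent from *every* point.

**Lemma 4.** *Let $Q$ be good, $|e|=1$, $x\in\mathbb B(z_Q,2\ell(Q))$ and $\theta\ell(Q)\le r\le\ell(Q)$. Then*
$$\max_{\mathbb B(x,r)}u_e-u_e(x)\ge(N_Q(e)-4\theta)\,r.$$

**Proof.** Take $P,\mathcal R,v$ from Lemma 3(c), and write $u=u_e$ and $N=N_P(e)\le1$. Denote the left side by $sr$. It suffices to rule out $s<N-3\theta$, so assume this inequality. Note that $\ell'\le\theta r/20$.

For $b\in[\theta r/2,\theta r]$, define
$$c_b(y)=u(x)-b+(s+2\theta)d(x,y),\qquad\Omega_b=\{y\in\mathbb B(x,r):c_b(y)\le v(y)\}.$$
If $y\in\Omega_b$, then $(s+2\theta)d(x,y)\le(s+\theta)r+\ell'$. Since $s+2\theta<1$, this gives $d(x,y)\le(1-\theta/2)r$. Thus every cube of $\mathcal R$ meeting the compact set $\Omega_b$ lies in the open ball of radius $r$ about $x$.

Let $v_b=\min(v,c_b)$ on this open ball, and $v_b=v$ elsewhere. This function is locally Lipschitz on $\mathbb X$, hence Lipschitz, and $v_b-u$ is a competitor for $N_P(e)$. Divide $\mathcal R$ into three classes.

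- If $R$ misses $\Omega_b$, the mean of $(\operatorname{Lip}v_b)^p$ on $R$ is at most $(N+3\eta)^p$.
- If $R\subseteq\Omega_b$ and $c_b<v$ on $R$, the mean is at most $(s+2\theta)^p\le N^p-\theta^p$. This class contains every cube meeting $\mathbb B(x,\theta r/10)$, because on such a cube
$$c_b-v\le-\theta r/2+2(\theta r/10+\ell')+\ell'<0.$$
- On any remaining cube the mean is $\lesssim1$, and $c_b-v$ takes both a non-positive and a non-negative value. Hence $|c_b(z_R)-u(z_R)|\le3\ell'$.

A given cube is in the third class only for $b$ in an interval of length $6\ell'$. By averaging, we can choose $b$ so that this class has total measure at most $12\ell'\mu(P)/(\theta r)$. The definition of $N$ now yields
$$N^p\mu(P)\le(N+3\eta)^p\mu(P)-\theta^p\mu(\mathbb B(x,\theta r/10))+C\frac{\ell'}{\theta r}\mu(P).$$
It follows that $\theta^{p+2q}\lesssim\eta+100^{-n}\theta^{-2}$. This is false when $\eta$ is small and $n$ is large. ∎

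The next lemma is the only place where the Sobolev inequality is used.

**Lemma 5.** *There is an integer $J_0=J_0(q,p,A)$ with the following property. If $Q$ is good, $|e|=1$ and $N_Q(e)\le2\sigma$, then $u_e(Q)$ contains at most $J_0$ numbers whose mutual distances exceed $2\rho\ell(Q)$.*

**Proof.** Write $\ell=\ell(Q)$, and take $P,v$ from Lemma 3(c). By (10),
$$\int_P(\operatorname{Lip}v)^p\,d\mu\lesssim\sigma^p\ell^q=\rho^p(\rho\ell)^q.$$
For $x\in Q$, put
$$\psi_x(y)=\frac{|v(y)-u_e(x)|}{\rho\ell}+\frac{d(x,y)}\ell,\qquad m(s)=\mu\{\psi_x\le s\}.$$
Since $\ell'\le\rho\ell/10$, we have
$$\mathbb B(x,\rho\ell/10)\subseteq\{\psi_x\le1/2\},\qquad\{\psi_x\le1\}\subseteq\mathbb B(x,\ell)\subseteq P.$$
Thus $m(s)\gtrsim(\rho\ell)^q$ for $1/2\le s\le1$. For such $s$, the function $f=(s-\psi_x)_+$ satisfies
$$\int(\operatorname{Lip}f)^p\,d\mu\lesssim\ell^{-p}(\rho\ell)^q+\ell^{-p}m(s)\lesssim\ell^{-p}m(s).$$
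As $\ell\le1/A$, we may apply (3) to obtain
$$(s-s')^pm(s')\lesssim\ell^{-p}m(s)^{1+p/q},\qquad 1/2\le s'<s\le1.$$

The numbers $y_i=\ell^{-q}m(1/2+2^{-i-1})$ therefore satisfy $y_{i+1}\le C2^{ip}y_i^{1+p/q}$. If $y_0$ were below a constant depending only on $q,p,A$, induction would give $y_i\le2^{-iq}y_0$, as in De Giorgi's iteration. This is impossible because $m(1/2)>0$. Hence $\mu\{\psi_x\le1\}\gtrsim\ell^q$.

These subsets of $P$ are disjoint for points $x$ whose values $u_e(x)$ differ by more than $2\rho\ell$. Since $\mu(P)\lesssim\ell^q$, the lemma follows. ∎

### 4.4 Two kinds of trees

Let $T\in\mathcal D$ be a top. The seminorm $N_T$ is the support function of a symmetric convex subset $\mathcal K$ of the unit ball of $\mathbb H$. For $i=1,\dots,k$ in turn, put
$$h_i=\sup_{\xi\in\mathcal K}\operatorname{dist}\big(\xi,\operatorname{span}(\xi_1,\dots,\xi_{i-1})\big),$$
and choose $\xi_i\in\mathcal K$ whose distance from this span is at least $h_i/2$. The numbers $h_i$ are non-increasing. We call the tree of $T$ **thin** if $h_k\le\sigma$, and **full** otherwise.

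**Lemma 6.** *If $Q$ is a good cube in a thin tree, then $\mathcal H^q_\infty(F(Q))\lesssim\rho^{q+1-k}\mu(Q)$.*

**Proof.** Let $U=\operatorname{span}(\xi_1,\dots,\xi_{k-1})$. For unit vectors $e\perp U$ we have $N_Q(e)\le h_k+\eta\le2\sigma$, so Lemma 5 applies.

The differences of any $J_0+1$ distinct points of $U^\perp$ span a space of dimension at most $J_0$. With positive probability, a random unit vector $e$ in this span satisfies $|e\cdot z|\ge c|z|$ for all the differences $z$, where $c=c(J_0)$. By Lemma 5, the projection of $F(Q)$ to $U^\perp$ is therefore covered by $J_0$ balls of radius $C\rho\ell(Q)$.

The projection to $U$ is covered by $C\rho^{1-k}$ balls of radius $\rho\ell(Q)$. Hence $F(Q)$ is covered by $C\rho^{1-k}$ sets of diameter $C\rho\ell(Q)$. ∎

For a full tree, put $V=\operatorname{span}(\xi_1,\dots,\xi_k)$ and $f=\pi_V\circ F$, where $\pi_V$ is the orthogonal projection. Let $e\in V$ have coordinates $e_i$ in the Gram–Schmidt basis obtained from the $\xi_i$. The $j$-th coordinate of $\xi_i$ has absolute value at most $h_j$, so
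$$\tfrac12h_i|e_i|\le N_T(e)+\sum_{j<i}h_j|e_j|.$$
Induction gives $h_i|e_i|\le2\cdot3^{i-1}N_T(e)$. Hence $N_T(e)\ge3^{-k}\sigma|e|=2\gamma|e|$ on $V$. For $Q$ in the tree and unit vectors $e\in V$, we obtain $N_Q(e)-4\theta\ge\gamma$.

Let $Q$ be a good cube in this tree, $x\in\mathbb B(z_Q,2\ell(Q))$ and $\xi\in V$. Put $h=|\xi-f(x)|$, and suppose that $\theta\ell(Q)\le\gamma h\le\ell(Q)$. Apply Lemma 4 with $r=\gamma h$ and $e=(\xi-f(x))/h$. It gives $x'\in\mathbb B(x,r)$ with
$$|\xi-f(x')|^2\le h^2-2h\gamma r+r^2=(1-\gamma^2)h^2.$$
Thus
$$d(x,x')\le\gamma h,\qquad|\xi-f(x')|\le(1-\gamma^2/2)h.\tag{11}$$
Any succession of such steps toward $\xi$ has total length at most $2h/\gamma$, where $h$ is the initial error.

We call a good cube $Q$ in a full tree **folded** if there are $x\in Q$ and $y\in\mathbb X$ with
$$3\ell(Q)\le d(x,y)\le300\ell(Q),\qquad|f(x)-f(y)|\le a\ell(Q)/2.\tag{12}$$

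**Lemma 7.** *If $q$ is not an integer, full trees contain no good cubes. If $q$ is an integer, the sum of $\mu(Q)$ over the folded cubes is $\lesssim_{a,\eta,n}1$.*

**Proof.** Let $Q$ be a good cube in a full tree, and write $\ell=\ell(Q)$. Iterating (11) from $z_Q$ shows that $f(\mathbb B(z_Q,\ell))$ comes within $\theta\ell/\gamma$ of every point of a ball of radius $a\ell$ in $V$. The set $\mathbb B(z_Q,\ell)$ is covered by $C(\gamma/\theta)^q$ balls of radius $\theta\ell/\gamma$. Comparing $k$-dimensional volumes gives $a^k\lesssim(\theta/\gamma)^{k-q}$. If $q<k$, we choose $\theta$ so small that this is impossible.

Now let $q=k$. Fix a generation $J$ and a full tree. Call a cube of this tree *terminal* if it has generation $J$, or if it is bad and has generation less than $J$. For $\xi\in V$, define the finite set
$$Y(\xi)=\{z_R:R\text{ terminal},\ \operatorname{dist}(\xi,f(R))\le a\ell(R)\}.$$
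Since $f$ is $1$-Lipschitz,
$$\int_V\#Y(\xi)\,d\xi\lesssim\sum_{R\text{ terminal}}\mu(R).\tag{13}$$

Suppose that $x$ lies in a cube of the tree of generation $j\le J$, and that $|\xi-f(x)|\le a\ell_j$. We claim that
$$\operatorname{dist}(x,Y(\xi))\le5\ell_j/4.\tag{14}$$
If that cube is terminal, this is immediate. Otherwise it is good. Because $\theta\le\gamma a/100$, we may apply (11) until the error is at most $a\ell_{j+1}$. The point moves by at most $2a\ell_j/\gamma=\ell_j/4$. By Lemma 3(b), the cube of generation $j+1$ containing the new point is in the same tree.

Repeat this until a terminal cube $R$ is reached. All the steps together have length at most $\ell_j/4$. We have $z_R\in Y(\xi)$ and $\operatorname{diam}R\le\ell_j$, so (14) follows.

Let $Q$ be a folded cube of the tree, of generation $j\le J$, with $x,y$ as in (12). Let $D_Q\subset V$ be the ball of radius $a\ell_j/2$ about $f(x)$. For $\xi\in D_Q$, Lemma 3(b) allows us to apply (14) to both $x$ and $y$. Hence $Y(\xi)$ has two points in $\mathbb B(z_Q,303\ell_j)$ at distance at least $\ell_j/2$ from each other.

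For fixed $\xi$, at most $C\,\#Y(\xi)$ cubes have this property. To see this, choose increasing sets $Y_j\subseteq Y(\xi)$, $j\ge-1$, with $Y_j$ maximal among $\ell_j/5$-separated subsets. The two points just found give two distinct points of $Y_j$ in $B_Q$. Their distance is at most $800\ell_j<\ell_{j-2}/5$, so one of them belongs to $Y_j\setminus Y_{j-2}$. A given point belongs to this difference for at most two values of $j$. For each $j$ it lies in boundedly many balls $B_Q$ of generation $j$.

Consequently $\sum_Q\mathbf 1_{D_Q}(\xi)\lesssim\#Y(\xi)$, where the sum is over the folded cubes under consideration. Integrating and using (13), we get
$$a^q\sum_Q\mu(Q)\lesssim\sum_{R\text{ terminal}}\mu(R).$$
Different trees have different terminal cubes. Summing over the trees bounds the right side by the total measure of generation $J$ plus the sum in Lemma 3(a). Let $J\to\infty$. ∎

### 4.5 Proofs of the main results

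**Proof of Theorem 1.** Fix $\varepsilon>0$. Let $Z$ be the union of the good cubes in thin trees. Applying Lemma 6 to the maximal such cubes gives $\mathcal H^q_\infty(F(Z))\lesssim\rho^{q+1-k}$. Since $q+1-k>0$, we can choose $\rho$ so that
$$\mathcal H^q_\infty(F(Z))\le\varepsilon/2.$$
All parameters now depend only on $\varepsilon,q,p,A$. The lower bound on the measure of balls and a Vitali covering also give
$$\mathcal H^q_\infty(F(Y))\lesssim\mu(Y)\qquad\text{for Borel sets }Y\subseteq\mathbb B.\tag{15}$$

If $q$ is not an integer, Lemma 7 shows that all cubes of $\mathcal D$ containing a point of $\mathbb B\setminus Z$ are bad. By Lemma 3(a), $\mu(\mathbb B\setminus Z)=0$. Hence $\mathcal H^q_\infty(F(\mathbb B))\le\varepsilon/2$ for every $\varepsilon$, which proves (a).

Let $q$ be an integer. Call a cube of $\mathcal D$ **exceptional** if it is bad or folded. If $Q$ is a non-exceptional cube in a full tree, with associated map $f$, then
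$$|F(x)-F(y)|\ge|f(x)-f(y)|\ge\frac a{600}\,d(x,y)\quad\text{for }x\in Q,\ \ 3\ell(Q)\le d(x,y)\le300\ell(Q).\tag{16}$$

*The set $E$.* With $c_0$ as in (D2), call $Q\in\mathcal D$ **singular** if $Q$ or one of its descendants of size at least $c_0\ell(Q)/30000$ is exceptional. Call a cube **marked** if it is singular or is a child of a singular cube. By Lemmas 3 and 7, the measures of the marked cubes have sum $\lesssim_\varepsilon1$.

Let $E$ consist of the points $x\in\mathbb B\setminus Z$ that lie in at most $n_0$ marked cubes and satisfy
$$\operatorname{dist}(x,\mathbb X\setminus W)>\tau\ell(W)\qquad\text{for every marked }W\ni x.\tag{17}$$
By Chebyshev's inequality and (D4),
$$\mu(\mathbb B\setminus(Z\cup E))\lesssim_\varepsilon n_0^{-1}+\tau^\beta.$$
In view of (15), a large $n_0$ and a small $\tau$, depending only on $\varepsilon,q,p,A$, give (4).

*The pieces $E_i$.* We use Jones' coding [20]. List, in order of generation, all pairs of distinct exceptional cubes of a common size $\ell$ whose distance is at most $300\ell$. Give every point the empty binary word, and process the pairs in turn. When a pair is processed, the word is constant on each of its two cubes.

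If the two words agree, append $0$ on one cube and $1$ on the other. If one is a proper prefix of the other, append to the shorter word the letter opposite to the next letter of the longer. Otherwise change nothing. From then on, points in the two cubes have different words.

A point of $E$ is involved in at most $Cn_0$ pairs, so its final word has length at most $Cn_0$. Let the sets $E_i$ be the classes of points of $E$ with the same final word.

Let $x\ne y$ be in one class. Choose $j\ge1$ with $3\ell_j\le d(x,y)\le300\ell_j$. The cubes of generation $j$ containing $x$ and $y$ are distinct, so they cannot both be exceptional. A non-exceptional one is in a full tree, because $x,y\notin Z$. Now (16) gives (5).

*The chart $\Phi$.* Adjoin a formal marked root of size $1$, whose children are the cubes of $\mathcal D$ of generation $1$. These children are singular. The *successors* of a marked cube $W$ are its maximal marked proper descendants, together with the points of $W$ that lie in none of them. For a point $\alpha$, put $z_\alpha=\alpha$ and $\ell(\alpha)=0$. By (D2), distinct successors satisfy
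$$d(z_\alpha,z_{\alpha'})\ge c_0\max(\ell(\alpha),\ell(\alpha')).\tag{18}$$

For each marked $W$ meeting $E$, we construct a map $\varphi_W$ from its successors to $\mathbb R^q$ such that
$$|\varphi_W|\lesssim\ell(W),\qquad a\,d(z_\alpha,z_{\alpha'})\lesssim|\varphi_W(\alpha)-\varphi_W(\alpha')|\lesssim d(z_\alpha,z_{\alpha'}).\tag{19}$$

If $W$ is singular or is the root, its successors are its boundedly many children. Their centers are at mutual distances $\sim\ell(W)$. Send them to consecutive multiples of a vector of length $\ell(W)$.

Otherwise $W$ is good. Its tree is full because $W$ meets $E$. Identify $V$ with $\mathbb R^q$, and put $\varphi_W(\alpha)=f(z_\alpha)-f(z_W)$. The upper bounds in (19) are clear.

For the lower bound, consider the cubes of $\mathcal D$ containing $z_\alpha$ with sizes between $c_0\ell(\alpha)/300$ and $\ell(W)$. Those larger than $\alpha$ are not singular. If $\alpha$ is a cube, the others are descendants of its non-singular parent, within the range of sizes used to define singular cubes. So none of these cubes is exceptional. In particular none is a top, and all are in the same tree as $W$. By (18), one of them has a size $\ell$ with $3\ell\le d(z_\alpha,z_{\alpha'})\le300\ell$. Now (16) completes the proof of (19).

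For $x\in E$, let $W_0,\dots,W_m$ be the marked cubes containing $x$, starting with the root, and put $W_{m+1}=x$. Thus $m\le n_0$. For a small $\delta\in(0,1/2)$, define
$$\Phi(x)=\sum_{i=0}^m\delta^i\varphi_{W_i}(W_{i+1}).$$
Let $x\ne y$ be in $E$. Let $W_i$ be their last common marked cube, and let $\alpha\ne\alpha'$ be its successors containing them. Put $\ell_*=\max(\ell(\alpha),\ell(\alpha'))$. By (17), $d(x,y)\ge\tau\ell_*$. Also $|d(x,y)-d(z_\alpha,z_{\alpha'})|\le2\ell_*$. Together with (18), these estimates give $d(x,y)\sim_\varepsilon d(z_\alpha,z_{\alpha'})$. Finally,
$$\Big|\Phi(x)-\Phi(y)-\delta^i\big(\varphi_{W_i}(\alpha)-\varphi_{W_i}(\alpha')\big)\Big|\lesssim\delta^{i+1}\ell_*.$$
If $\delta$ is a small multiple of $a$, then (18) and (19) show that $|\Phi(x)-\Phi(y)|\sim_\varepsilon\delta^id(x,y)$. Since $i\le n_0$, this proves (6). ∎

**Proof of Corollary 1.** For (a), Theorem 1(a) shows that $q$ is an integer. Take $\varepsilon=b/2$ in Theorem 1(b). Then $\mathcal H^q_\infty(F(E))\ge br_0^q/2$, and (15) gives $\mu(E)\gtrsim br_0^q$.

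For (b), the upper bound on the measure of balls gives $\mu(Y)\lesssim L^q\mathcal H^q_\infty(F(Y))$ for Borel sets $Y$. Apply this first to $Y=\mathbb B$, to see that $q$ is an integer, and then to $Y=\mathbb B\setminus E$. ∎

**Proof of Corollary 2.** By Proposition 1(b), $\mathbb X_1$ is an admissible ball. Compose $F$ with the embedding, divide by $L$, and apply Theorem 1. If $q$ is not an integer, take $E=\emptyset$.

By (1) for $\mathbb X_2$ and a suitable choice of the parameter in (4), the set $F(\mathbb X_1\setminus E)$ lies in a Borel set $Y$ with $\mu_2(Y)\le\varepsilon$. Put $Y_i=F(E_i)$ and $G_i=(F|_{E_i})^{-1}$. ∎

**Proof of Theorem 2.** The implication (a)⇒(b) follows from [18] and the standard facts in Appendix B. The implication (b)⇒(c) is immediate, and (c)⇒(d) is Proposition 1(b).

Assume (d). By Corollary 1(b), $q$ is an integer. Since $\mathbb X$ is regular, $\mu$ is comparable to $\mathcal H^q$ on $\mathbb X$. Hence there is $b>0$ such that $\mu(\Gamma\cap\mathbb B)\ge b\mu(\mathbb B)$ for all balls $\mathbb B$ centered on $\Gamma$ of radius at most $\operatorname{diam}\Gamma$. Apply Corollary 1(b) with $\varepsilon=b/2$, and intersect the resulting set with $\Gamma$. The intersection has measure at least $b\mu(\mathbb B)/2$ and embeds in $\mathbb R^q$ with a uniform bi-Lipschitz constant. This proves (a). ∎

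## Appendix

### A. Dyadic cubes

Let $\mathbb B(x_0,1)$ be admissible. Then $\mathbb B(x_0,2)$ is a doubling metric space, with a constant depending only on $q$ and $A$. Apply the construction of Hytönen and Kairema [19, Theorems 2.2 and 4.1] to this ball, with ratio $1/100$. It produces boundedly many systems of Borel cubes.

In each system, keep the cubes of generation $1$ that meet $\mathbb B(x_0,3/2)$, together with their descendants. Cubes of different generations are regarded as distinct even if they agree as sets. With $\ell(Q)=8\cdot100^{-j}$ in generation $j$, the following hold.

- **(D1)** Cubes of one system and one generation are disjoint, and each cube is the union of its children.
- **(D2)** We have $\operatorname{diam}Q\le\ell(Q)$ and $\mathbb B(z_Q,c_0\ell(Q))\subseteq Q$, for an absolute constant $c_0\in(0,1)$. In particular, $\mu(Q)\sim\ell(Q)^q$.
- **(D3)** Every ball with center in $\mathbb B(x_0,3/2)$ and radius $r\le c$ lies in a cube $P$ of some system with $\ell(P)\sim r$.
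- **(D4)** There is $\beta=\beta(q,A)>0$ such that, for $\tau>0$,
$$\mu\{x\in Q:\operatorname{dist}(x,\mathbb X\setminus Q)\le\tau\ell(Q)\}\lesssim\tau^\beta\mu(Q).$$

Property (D4) follows from the first two. There is a fixed $m$ such that, for each cube $R$, the descendant $m$ generations below $R$ that contains $z_R$ is at distance at least $c_0\ell(R)/2$ from $\mathbb X\setminus R$. This descendant carries a fixed fraction of $\mu(R)$. Applying this every $m$ generations inside $Q$ gives geometric decay for the measure of the boundary layer.

### B. Poincaré inequalities and heat kernels

Hyde, Villa and Violo [18, Theorem 1.3] prove that a uniformly $q$-rectifiable subset of the unit ball of $\mathbb R^D$ lies in a $q$-regular set $\mathbb X\subset\mathbb R^{D+1}$ supporting a $(1,1)$-Poincaré inequality for $\mathcal H^q$. When $q=D$, a cube suffices.

We may take $\mathbb X$ compact. If it is unbounded, replace it by the closure of a bounded uniform domain containing the given set [24]. This closure inherits regularity and the Poincaré inequality [4].

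A compact regular space with this Poincaré inequality is quasiconvex [7, 17], so its length metric is comparable to the original metric. Spheres for the length metric have measure zero [5].

Cheeger's differential [7] defines a strongly local regular Dirichlet form, whose energy density on Lipschitz functions is comparable to $(\operatorname{Lip}f)^2$. By Sturm's theorems [26], its heat kernel is continuous and has Gaussian bounds. Mercer's theorem expands this kernel in continuous orthonormal eigenfunctions. After normalizing the measure, we obtain a data space with exponent $q$ and $\phi_0\equiv1$.

## References

1. S. N. Armstrong and C. K. Smart, Quantitative stochastic homogenization of convex integral functionals, *Ann. Sci. Éc. Norm. Supér.* 49 (2016).
2. J. Azzam, Poincaré inequalities and uniform rectifiability, *Rev. Mat. Iberoam.* 37 (2021); arXiv:1908.06420.
3. D. Bate and S. Li, Characterizations of rectifiable metric measure spaces, *Ann. Sci. Éc. Norm. Supér.* 50 (2017).
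4. J. Björn and N. Shanmugalingam, Poincaré inequalities, uniform domains and extension properties for Newton–Sobolev functions in metric spaces, *J. Math. Anal. Appl.* 332 (2007).
5. S. M. Buckley, Is the maximal function of a Lipschitz function continuous?, *Ann. Acad. Sci. Fenn. Math.* 24 (1999).
6. E. A. Carlen, S. Kusuoka and D. W. Stroock, Upper bounds for symmetric Markov transition functions, *Ann. Inst. H. Poincaré Probab. Statist.* 23 (1987).
7. J. Cheeger, Differentiability of Lipschitz functions on metric measure spaces, *Geom. Funct. Anal.* 9 (1999).
8. J. Cheeger, Quantitative differentiation: a general formulation, *Comm. Pure Appl. Math.* 65 (2012).
9. R. R. Coifman and S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006).
10. G. Dal Maso and L. Modica, Nonlinear stochastic homogenization and ergodic theory, *J. Reine Angew. Math.* 368 (1986).
11. G. David, Morceaux de graphes lipschitziens et intégrales singulières sur une surface, *Rev. Mat. Iberoam.* 4 (1988).
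12. G. David and S. Semmes, *Singular integrals and rectifiable sets in $\mathbb R^n$*, Astérisque 193 (1991).
13. G. David and S. Semmes, Quantitative rectifiability and Lipschitz mappings, *Trans. Amer. Math. Soc.* 337 (1993).
14. G. C. David, Tangents and rectifiability of Ahlfors regular Lipschitz differentiability spaces, *Geom. Funct. Anal.* 25 (2015).
15. G. C. David, Bi-Lipschitz pieces between manifolds, *Rev. Mat. Iberoam.* 32 (2016).
16. G. C. David and K. Kinneberg, Lipschitz and bi-Lipschitz maps from PI spaces to Carnot groups, *Indiana Univ. Math. J.* 69 (2020).
17. P. Hajłasz and P. Koskela, Sobolev met Poincaré, *Mem. Amer. Math. Soc.* 145 (2000).
18. M. Hyde, M. Villa and I. Y. Violo, Any uniformly rectifiable set is contained in a set with Poincaré inequality, arXiv:2611.03153 (2026).
19. T. Hytönen and A. Kairema, Systems of dyadic cubes in a doubling metric space, *Colloq. Math.* 126 (2012).
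20. P. W. Jones, Lipschitz and bi-Lipschitz functions, *Rev. Mat. Iberoam.* 4 (1988).
21. T. J. Laakso, Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality, *Geom. Funct. Anal.* 10 (2000).
22. H. N. Mhaskar, Kernel based analysis of massive data, arXiv:2003.13226 (2020).
23. H. N. Mhaskar and R. O'Dowd, Local transfer learning from one data space to another, arXiv:2302.00160 (2023).
24. T. Rajala, Approximation by uniform domains in doubling quasiconvex metric spaces, *Complex Anal. Synerg.* 7 (2021).
25. R. Schul, Bi-Lipschitz decomposition of Lipschitz functions into a metric space, *Rev. Mat. Iberoam.* 25 (2009).
26. K.-T. Sturm, Analysis on local Dirichlet spaces III. The parabolic Harnack inequality, *J. Math. Pures Appl.* 75 (1996).
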